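# The Exact Price of Unknown Censoring in Survival and Wavelet Density Estimation with History-Dependent Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators for right-censored lifetimes, wavelet density estimators among them, weight each observed death by the inverse probability of escaping censoring. That probability is rarely known. When all subjects share one censoring law, estimating it is harmless to first order. In follow-up studies, however, dropout depends on the recorded history of the subject, and the number of histories can rival the sample size $N$.

We find the exact cost of not knowing a censoring mechanism that depends arbitrarily on a discrete, time-dependent covariate. Let $p$ bound from below the probability of complete follow-up, and let $\kappa=o(N\log N)$ bound the censoring odds summed over all histories. For the mean of a function of the lifetime with range $[-1,1]$, the minimax mean squared error is
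$$(1+o(1))\left\{\frac1{pN}+\Big(\frac{\pi\kappa}{4N\log(e+\kappa)}\Big)^2\right\},$$
whatever the number of visits. The first term is the risk under known censoring. The optimal estimator is an explicit correction of the Kaplan–Meier weights.

We also show that efficient estimation is possible exactly when $\kappa=o(\sqrt N\log N)$, and that a linear wavelet estimator built on the corrected weights attains the minimax rate for the survival density.

## 1 Introduction

Most ways of estimating a lifetime distribution $F$ come down to estimating integrals $\theta=\int\varphi\,dF$. A survival probability is such an integral, and so is each coefficient of a wavelet density estimator. If the lifetime $X$ is censored at a time $T\sim G$, we see only $Y=\min(X,T)$ and $\delta=\mathbf 1(X\le T)$. The usual remedy gives a death at $Y$ the weight $1/(1-G(Y))$.

Schnaidt Grez and Vidakovic [1] reach these weights through an infinite sequence of bias corrections, and obtain unbiased wavelet coefficients when $G$ is known. They then insert the Kaplan–Meier estimate of $G$. They remark that, as long as the censoring survival function is bounded below, this leaves the properties of the estimator unchanged. Their work raises two questions. How far can the bias be corrected when the censoring law is unknown? And what does this ignorance cost once the best correction has been made?

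With a single censoring law the bias is $O(1/N)$, and the cost is invisible to first order. When each covariate history has its own censoring law, the small biases add up and can dominate the risk. We answer both questions in this setting, including the constant.

The answer rests on one structural fact. An inverse censoring weight is a product of many ratios, but its partial fraction expansion turns it into an average of simple reciprocals. This reduces bias correction, for any number of visits, to an extremal problem for a function of one variable.

### 1.1 Overview of previous and current work

Wavelet density estimation under independent censoring is studied in [1–3]. Stute [4] computed the bias of Kaplan–Meier integrals, and Stute and Wang [5] reduced it by the jackknife.

For censoring that depends on a time-dependent covariate, Robins and Rotnitzky [6] found the efficient influence function. Plug-in estimators for discrete covariates are due to Malani [7] and to Murray and Tsiatis [8]. Robins and Ritov [9] showed that knowledge of a missingness mechanism can be indispensable when the covariates are rich.

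The closest results concern one period and a baseline covariate with $d$ levels. Zeng, Balakrishnan, Han and Kennedy [10] proved a lower bound of order $1/N+(d/(N\log N))^2$ for treatment effects, and an upper bound of order $1/N+(d/N)^2$. Tan and Syrgkanis [11] report an estimator that closes this gap for fixed overlap. These are results on orders of magnitude, for a functional with one ratio per stratum. To our knowledge, the rate for time-dependent covariates is new, and the exact constant is new even for one period.

Several of our tools are borrowed. Gaining a logarithm by extrapolating from small counts, with lower bounds from dual signed measures, comes from the study of large alphabets [12–14]. Polyanskiy and Wu [15] treat such problems by complex analysis. Cai and Low [16] obtained an exact constant for a non-smooth Gaussian functional. The scan in Appendix A is a sequential form of Efron's redistribution to the right [17], and identity (A.1) is a version of Shorrock's description of record values [18]. The positivity of our partial fractions is an instance of the Markov–Krein correspondence [19].

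### 1.2 About Periodic Wavelets

Fix an integer $s\ge1$ and $Q>0$. Let $W^s(Q)$ be the set of densities on $[0,1]$ in the periodic Sobolev space of order $s$ with $\|f^{(s)}\|_2\le Q$. Let $\phi^{per}_{Jk}$, $0\le k<2^J$, be the orthonormal periodized translates of a compactly supported scaling function of class $C^{s+1}$. Write $\mathbf P_J$ for the projection onto their span. We need two standard facts [20]:
$$\sup_x\sum_k\phi_{Jk}^{per}(x)^2\le C2^J,\qquad \|f-\mathbf P_Jf\|_2\le C2^{-Js}\|f^{(s)}\|_2 .\tag{1}$$

## 2 Survival Estimation under History-Dependent Censoring

### 2.1 Problem statement and assumptions

Each subject has a type $W\in\{1,\dots,d\}$, which stands for the complete covariate history. The type is revealed gradually, at visits $0=t_0<\dots<t_m<1$. Formally, there are known partitions $\mathcal B_t$ of the types, constant on $[t_l,t_{l+1})$ and after $t_m$, which become finer as $t$ grows. We write $[w]_t$ for the block of $\mathcal B_t$ containing $w$. This is the history known at time $t$.

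Given $W=w$, the lifetime $X\in[0,1]$ and the censoring time $T\sim G_w$ are independent and have densities. Put $\bar G_w=1-G_w$. For a fixed $p\in(0,1)$ we assume:

- **(A1)** Censoring depends only on the past: $G_w=G_{w'}$ on $[0,t]$ whenever $[w]_t=[w']_t$.
- **(A2)** $\bar G_w(1)\ge p$ for all $w$.

No smoothness or Markov property is assumed. We observe $N$ independent copies $O_i$ of $O=(Y,\delta,[W]_Y)$. The model of [1] is the case $d=1$.

For $B\in\mathcal B_t$, let $\bar G_B(t)$ and $\lambda_B(t)$ be the common censoring survival function and hazard of the types in $B$. The **total censoring odds** of a model $P$ are
$$\kappa(P)=\int_0^1\sum_{B\in\mathcal B_t}\frac{\lambda_B(t)}{\bar G_B(t)}\,dt\ \le\ \sum_{w}\frac{G_w(1)}{\bar G_w(1)}\ \le\ d\,\frac{1-p}{p}.\tag{2}$$
The first inequality is an equality for a baseline covariate, that is, when $\mathcal B_0$ consists of singletons.

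Let $\mathcal P(\kappa,p)$ be the class of all such models with $\kappa(P)\le\kappa$, for any $d$ and any schedule of visits. The targets are $\theta=\mathbb E\varphi(X)$ and the density $f$ of $X$. Constants $C$ may depend on $p$, but never on $d$ or the schedule. Limits are taken as $N\to\infty$, and $\kappa$ may depend on $N$.

Put $h(t,B)=\mathbb P(Y>t,\,W\in B)$ and $h(O)=h(Y,[W]_Y)$. Conditioning on $W$ gives, for $u\ge0$,
$$\mathbb E\frac{\delta\,u(Y)}{\bar G_W(Y)}=\mathbb Eu(X),\qquad \mathbb E[(1-\delta)u(Y,[W]_Y)]=\int_0^1\sum_{B\in\mathcal B_t}u(t,B)h(t,B)\lambda_B(t)\,dt.\tag{3}$$

### 2.2 Derivation of the estimator

Write $(y,\delta,B)\prec(y',\delta',B')$ if $y<y'$ and $B'\subset B$. This says that the second subject was still at risk, with the same history, when the first one left. The relation is transitive. Almost surely, the predecessors of each observation form a chain. Define
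$$K_j=\#\{i:O_j\prec O_i\},\qquad \mathcal C_i=\{j:\delta_j=0,\ O_j\prec O_i\}.$$
The numbers $K_j$, $j\in\mathcal C_i$, are distinct elements of $\{1,\dots,N-1\}$. Hence there is an expansion
$$A_i(z):=\frac1{z+N}\prod_{j\in\mathcal C_i}\Big(1+\frac1{z+K_j}\Big)=\sum_{r=1}^N\frac{q_i(r)}{z+r}.\tag{4}$$
The residue at each pole is a positive number times factors $1+1/m$, with $m$ a nonzero integer. Therefore $q_i(r)\ge0$. Letting $z\to\infty$ gives $\sum_rq_i(r)=1$.

The plug-in (Kaplan–Meier) weight of a death is $a_i=A_i(0)=\sum_rq_i(r)/r$. For a sequence $\gamma$ with $\gamma(0)=1$, we define the corrected estimator
$$\hat\theta_\gamma=\sum_{i=1}^N\delta_i\varphi(Y_i)\sum_{r=1}^N\frac{1-\gamma(r)}{r}\,q_i(r).\tag{5}$$

To choose $\gamma$, take $\tau\ge2$ and consider the entire function
$$\Phi_\tau(x)=-\frac{\pi\cos\sqrt{\tau^2x+\pi^2/4}}{\tau^2x}.$$
It satisfies $\Phi_\tau(0)=1$, and $x|\Phi_\tau(x)|\le\pi/\tau^2$ for $x\ge0$. Define $c_r$ and $\gamma$ by
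$$e^{(1-\tau^{-2})x}\,\Phi_\tau(x)=\sum_{r\ge0}c_r\frac{x^r}{r!},\qquad\gamma(r)=c_r\mathbf 1(r\le L),\qquad L=\lceil\tau^5\rceil.\tag{6}$$
We write $\hat\theta^{[\kappa]}$ for the estimator (5)–(6) with
$$\tau^2=4\log\max(\kappa,\sqrt N)-\sqrt{\log N}.\tag{7}$$
The version $\hat\theta^{[0]}$ uses no knowledge of $\kappa$, $p$ or $d$.

### 2.3 Statistical properties assuming the censoring mechanism is known

By (3), the estimator $N^{-1}\sum_i\delta_i\varphi(Y_i)/\bar G_{W_i}(Y_i)$ is unbiased. If $|\varphi|\le1$, its risk is at most $1/(pN)$, however large $\kappa$ is. The one-type model in Appendix D.3 has a known censoring law and shows that this bound is asymptotically sharp.

### 2.4 Statistical properties assuming the censoring mechanism is unknown

In Propositions 1 and 2, $\varphi$ takes values in a Euclidean space of any dimension, and $\|\varphi(x)\|\le1$.

#### 2.4.1 Exact bias

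Let $P_\gamma(v)=\sum_{r=0}^N\gamma(r)\binom Nrv^r(1-v)^{N-r}$.

**Proposition 1.** *For each model there is a joint law of $X$ and a variable $V\in(0,1]$ such that $\mathbb E[(1-V)/V]\le\kappa(P)$ and, for all $N$, $\gamma$ and $\varphi$,*
$$\mathbb E\hat\theta_\gamma=\theta-\mathbb E[\varphi(X)P_\gamma(V)].\tag{8}$$

The proof is in Appendix A. As far as bias is concerned, the whole censoring process acts like a single coin that reveals $X$ with probability $V$.

#### 2.4.2 Stochastic expansion

Let $\mu(t,B)=\mathbb E[\varphi(X)\mid X>t,W\in B]$. The efficient influence function of [6] is
$$\psi(O)=\frac{\delta\varphi(Y)+(1-\delta)\mu(Y,[W]_Y)}{\bar G_W(Y)}-\theta-\int_0^Y\mu(t,[W]_t)\frac{\lambda_W(t)}{\bar G_W(t)}\,dt .$$
Clearly $\|\psi\|\le2/p$.

**Proposition 2.** *We have $\mathbb E\psi=0$ and $\mathbb E\|\psi\|^2\le1/p$. Suppose that $\gamma(r)=0$ for $r>L$, where $L\ge1$ and $2L+4\le N$. Put $\Gamma=\max_{r\ge0}|\gamma(r)|$. Then*
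$$\mathbb E\Big\|\hat\theta_\gamma-\mathbb E\hat\theta_\gamma-\frac1N\sum_i\psi(O_i)\Big\|^2\le C\,\Gamma^2L^6(\log N)^2\,\frac{\kappa(P)}{N^2}.\tag{9}$$

The proof is in Appendix B.

#### 2.4.3 $\mathbb L_2$ Risk Analysis

Define
$$\rho_N=\frac1{pN}+\Big(\frac{\pi\kappa}{4N\log(e+\kappa)}\Big)^2 .$$
The infima below run over all estimators. These may use $\kappa$, $p$ and the partitions.

**Proposition 3 (main result).** *Let $\varphi:[0,1]\to[-1,1]$ have essential supremum $1$ and essential infimum $-1$. If $(1-p)/p\le\kappa=o(N\log N)$, then*
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P(\kappa,p)}\mathbb E(\hat\theta-\theta)^2=(1+o(1))\,\rho_N .\tag{10}$$
*The estimator $\hat\theta^{[\kappa]}$ attains this value. The maximal risk of $\hat\theta^{[0]}$ is at most $(4+o(1))\rho_N$.*

**Proposition 4.** *For the same range of $\kappa$,*
$$\inf_{\hat f}\ \sup_{P\in\mathcal P(\kappa,p),\ f\in W^s(Q)}\mathbb E\|\hat f-f\|_2^2\ \asymp\ \rho_N^{\,2s/(2s+1)}.$$
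*The rate is attained by $\hat f=\sum_k\hat c_{Jk}\phi^{per}_{Jk}$, where $\hat c_{Jk}$ is $\hat\theta^{[0]}$ computed with $\varphi=\phi^{per}_{Jk}$, and $2^J\asymp\rho_N^{-1/(2s+1)}$.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

**Remarks**

(i) By an affine change of $\varphi$, the minimax risk for a survival probability $\mathbb P(X>t)$, $0<t<1$, is $(1+o(1))\rho_N/4$.

(ii) Uniformly consistent estimation of $\theta$ is possible if and only if $\kappa=o(N\log N)$. For necessity, apply (10) to the subclass with total odds $\epsilon_NN\log N$, where $\epsilon_N\to0$ arbitrarily slowly.

(iii) Consider instead all models satisfying (A1) and (A2) with at most $d=o(N\log N)$ types. For large $N$, the minimax risk lies between two absolute multiples of
$$\frac1{pN}+\Big(\frac{(1-p)\,d}{pN\log N}\Big)^2 .$$
The upper bound follows from (2). The lower bound follows because Appendix D, run with a fixed $\epsilon$, uses $O(\kappa p/(1-p))$ types. So the one-period rate of [10, 11] holds for any number of visits.

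(iv) Discrete-time data fit the model: cut each period into a censoring part and a death part, and place events uniformly at random in their part. If the first departure from a fixed treatment plan counts as censoring, the upper bounds apply to the g-formula [21] with any horizon. The lower bound needs only one period. Hence (10) is also the exact risk for the mean of a $\pm1$ outcome missing at random given a discrete covariate.

#### 2.4.4 Limiting Distribution

**Proposition 5.** *Let $\varphi$ be as in Proposition 3. If $\kappa=o(\sqrt N\log N)$, then*
$$\sup_{P\in\mathcal P(\kappa,p)}\mathbb E\Big[\sqrt N(\hat\theta^{[0]}-\theta)-\frac1{\sqrt N}\sum_i\psi(O_i)\Big]^2\to0.\tag{11}$$
*In particular, $\sqrt N(\hat\theta^{[0]}-\theta)$ converges in law to $\mathcal N(0,\sigma^2)$ along any sequence of such models with $\mathbb E\psi^2\to\sigma^2$. If $\kappa/(\sqrt N\log N)\not\to0$, no estimator satisfies (11).*

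The proof is in Appendix C.

## 3 Comparison with other Estimators

The plug-in estimator is (5) with $\gamma(r)=0$ for $r\ge1$. By Proposition 1, its absolute bias is at most $\kappa\sup_vv(1-v)^{N-1}\sim\kappa/(eN)$.

This bound is asymptotically attained when $1\ll\kappa\ll N$. Take $\lfloor\kappa p/(1-p)\rfloor$ baseline strata, and put the remaining mass in an uncensored stratum. In each small stratum, let an early censoring have probability $c=(1-p)/(pN)$. Let a later death, at a time where $\varphi$ is near $1$, have probability $1/N$. Each such stratum loses expected weight $c(1-1/N)^{N-1}$.

For $\sqrt N\log N\ll\kappa\ll N$, the leading terms compare as follows.

| Estimator | Maximal root mean squared error |
|---|---|
| True weights (censoring known) | $1/\sqrt{pN}$ |
| Plug-in | $\kappa/(eN)$ |
| $\hat\theta^{[0]}$ | at most $\pi\kappa/(2N\log N)$ |
| $\hat\theta^{[\kappa]}$ (optimal) | $\pi\kappa/(4N\log\kappa)$ |

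## 4 Conclusions and Discussion

Not knowing the censoring mechanism adds $(\pi\kappa/(4N\log\kappa))^2$ to the minimax risk. The principle that the mechanism need not be known therefore holds exactly when $\kappa=o(\sqrt N\log N)$. The plug-in weights achieve this only for $\kappa=o(\sqrt N)$. The number of visits matters only through $\kappa$.

These are first-order statements for fixed $p$. The remainder terms decay slowly, and we make no claim about moderate samples. For the density, and for the class of Remark (iii), we have determined the rate but not the constant. The level $J$ in Proposition 4 depends on $s$ and $\kappa$.

## Appendix A. Proof of Proposition 1

**A scan.** Read a list of observations one at a time, and accept the first. After that, accept an observation if the last accepted one precedes it in the order $\prec$. Stop as soon as a death is accepted.

For a value $o=(y,\delta,B)$, let $m_k(o)$ be the probability that $o$ is accepted when it is listed after $k$ independent observations. Thus $m_0=1$.

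Fix $w\in B$ and write $h_t=h(t,[w]_t)$. For almost every $o$ we have $h_t>0$ for all $t<y$. If $o$ is accepted, the earlier accepted observations have the form $(y_j,0,[w]_{y_j})$ with $y_1<\dots<y_l<y$. By (3), each has density $h_{y_j}\lambda_w(y_j)$. Each is followed by some number of rejections, and summing over that number contributes $\sum_{n\ge0}(1-h_{y_j})^n=1/h_{y_j}$. Hence
$$\sum_{k\ge0}m_k(o)=\sum_{l\ge0}\frac1{l!}\Big(\int_0^y\lambda_w\Big)^l=\frac1{\bar G_B(y)}.\tag{A.1}$$

**Scanning the sample.** Give the $N$ observations independent standard exponential clocks, and read each one when its clock rings.

While the last accepted observation is a censored $O_j$, none of its successors has rung. Indeed, by transitivity such a successor would have been accepted. So, given the sample, the last accepted observation is a Markov chain. It first jumps to each observation at rate one. From a censored observation it jumps to each successor at rate one.

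Summing over paths, the time at which $O_1$ is accepted has the defective Laplace transform
$$\frac1{z+N}\sum_{S\subset\mathcal C_1}\prod_{j\in S}\frac1{z+K_j}=A_1(z).$$
By (4), its density is $\sum_rq_1(r)e^{-rt}$. The same density equals $e^{-t}$ times the probability that $O_1$ is accepted when read after the other observations that rang before $t$. Put $u=e^{-t}$ and average over $O_2,\dots,O_N$:
$$\sum_r\mathbb E[q_1(r)\mid O_1=o]\,u^{r-1}=\sum_k\binom{N-1}k(1-u)^ku^{N-1-k}m_k(o).$$

Let $\mathcal A$ be the linear functional on polynomials in $v$ with $\mathcal A[(1-v)^k]=m_k(o)$. The right side equals $\mathcal A[(1-v+uv)^{N-1}]$. Comparing coefficients gives
$$\mathbb E[q_1(r)\mid O_1=o]=\binom{N-1}{r-1}\mathcal A[v^{r-1}(1-v)^{N-r}].\tag{A.2}$$
The left side is nonnegative, so $\mathcal A[v^a(1-v)^b]\ge0$ for all integers $a,b\ge0$. By Hausdorff's moment theorem, $\mathcal A$ is integration against a probability measure $\Pi_o$ on $[0,1]$. This measure depends measurably on $o$, because its moments do. By (A.1), $\int v^{-1}\Pi_o(dv)=1/\bar G_B(y)$. In particular, $\Pi_o$ has no atom at $0$.

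**The variable $V$.** Define the law of $(X,V)$ by
$$\mathbb E\,g(X,V)=\mathbb E\Big[\delta\int g(Y,v)\,\frac{\Pi_O(dv)}v\Big].$$
By (3), its first marginal is indeed the law of $X$. Since $\frac Nr\binom{N-1}{r-1}=\binom Nr$, equations (5) and (A.2) give
$$\mathbb E\hat\theta_\gamma=\mathbb E\Big[\varphi(X)\sum_{r=1}^N(1-\gamma(r))\binom NrV^r(1-V)^{N-r}\Big].$$
As $\gamma(0)=1$, this is (8).

Finally, scan an infinite independent sequence, and let $U$ be the index at which the scan stops. Then
$$\mathbb P(U=k+1)=\mathbb E[\delta\,m_k(O)]=\mathbb E[V(1-V)^k].$$
So $U$ is finite and $\mathbb EU=\mathbb E[1/V]$. Also, $U-1$ is the sum of the waiting times that follow accepted censored observations, and the wait after $o$ has mean $1/h(o)$. By (A.1) and (3),
$$\mathbb E\frac1V-1=\sum_k\mathbb E\frac{(1-\delta)m_k(O)}{h(O)}=\mathbb E\frac{1-\delta}{h(O)\bar G_W(Y)}\le\kappa(P).\qquad\blacksquare$$

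## Appendix B. Proof of Proposition 2

Define
$$\omega_i(t)=\prod_{j\in\mathcal C_i,\ Y_j\le t}(1+1/K_j),\qquad\omega_i=\omega_i(Y_i)=Na_i\le N .$$
For $R\sim\mathrm{Bin}(N-1,h)$ we shall use
$$\mathbb E(R+1)^{-2}\le2\,\mathbb E\frac1{(R+1)(R+2)}\le\frac2{(Nh)^2}.\tag{B.1}$$

### B.1 Bounds for the weights

Condition on $O_1=(y,\delta,B)$, fix $w\in B$, and let $t\le y$. Let $R_t$ count the subjects $j\ge2$ with $Y_j\ge t$ and $W_j\in[w]_t$. Then $R_t\sim\mathrm{Bin}(N-1,h(t,[w]_t))$.

The points $Y_j$, $j\in\mathcal C_1$, form a counting process with intensity $R_t\lambda_w(t)$. At such a point $K_j=R_{Y_j}$, since $K_j$ counts subject $1$ in place of subject $j$. So, for a smooth function $g$, the bounded process $Z_t=\omega_1(t)\bar G_w(t)$ satisfies
$$\mathbb E[g(Z_t)\mid O_1]=g(1)+\int_0^t\mathbb E\big[R_u\{g(Z_u+Z_u/R_u)-g(Z_u)\}-Z_ug'(Z_u)\,\big|\,O_1\big]\lambda_w(u)\,du .$$
The first term in the bracket is read as zero when $R_u=0$.

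For $g(z)=z^4$ the bracket is at most $11Z_u^4$. Gronwall's inequality gives $\mathbb E[Z_t^4\mid O_1]\le p^{-11}$, and therefore
$$\mathbb E[\omega_1(t)^4\mid O_1]\le C.\tag{B.2}$$

For $g(z)=(z-1)^2$ the bracket is $Z_u^2/R_u$ if $R_u\ge1$, and $2Z_u(1-Z_u)$ otherwise. In both cases it is at most $(2Z_u^2+1)/(R_u+1)$. By Cauchy–Schwarz, (B.1) and (B.2),
$$\mathbb E\Big[\Big(\omega_1(t)-\frac1{\bar G_{W_1}(t)}\Big)^2\Big|\,O_1\Big]\le\frac CN\,\varepsilon(t),\qquad\varepsilon(t)=\int_0^{t\wedge Y_1}\frac{\lambda_{W_1}(u)\,du}{h(u,[W_1]_u)}.\tag{B.3}$$
Moreover, $\mathbb E\varepsilon(1)\le\int_0^1\sum_B\lambda_B\le\kappa(P)$.

### B.2 The martingale term

Let $M_i(t)$ be the conditional expectation of $\varphi(X_i)$ given what has been observed of subject $i$ up to time $t$. Set $M_i(0-)=\theta$. Let $[M_i]$ be its quadratic variation, summed over coordinates and including the jump at $0$.

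By (A1), $M_i(t)=\mu(t,[W_i]_t)$ for $t<Y_i$. From time $Y_i$ on, it equals
$$\mu_i:=\delta_i\varphi(Y_i)+(1-\delta_i)\mu(Y_i,[W_i]_{Y_i}).$$
Thus $M_i(t)=M_i^*(t\wedge T_i)$, where $M_i^*$ is the corresponding martingale without censoring. The process $M_i^*$ is a function of $(X_i,W_i)$.

Integration by parts gives $\psi(O_i)=\int_{[0,Y_i]}dM_i/\bar G_{W_i}$. Hence $\mathbb E\psi=0$, and
$$\mathbb E\|\psi\|^2=\mathbb E\int\frac{\mathbf 1(T\ge t)}{\bar G_W(t)^2}\,d[M^*]_t=\mathbb E\int\frac{d[M^*]_t}{\bar G_W(t)}\le\frac1p .$$

For $j\in\mathcal C_i$, the function $\omega_i(\cdot)$ jumps by $\omega_j/K_j$ at $Y_j$, and $M_i(Y_j)=\mu_j$. Summation by parts gives
$$\xi_i:=\int_{[0,Y_i]}\omega_i(t-)\,dM_i(t)=\omega_i\mu_i-\theta-\sum_{j\in\mathcal C_i}\frac{\omega_j}{K_j}\mu_j .$$
When we sum over $i$, each censored $j$ occurs $K_j$ times in the last term. Comparing with (5), we obtain
$$\hat\theta_\gamma=\theta+\frac1N\sum_i\xi_i-\Delta,\qquad\Delta=\sum_i\beta_i\mu_i,\tag{B.4}$$
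where
$$\beta_i=\sum_{r=1}^L\frac{\gamma(r)q_i(r)}r\ \text{ if }\delta_i=1,\qquad\beta_i=a_i\mathbf 1(K_i=0)\ \text{ if }\delta_i=0 .$$

The integrands defining $\xi_i$ and $\psi(O_i)$ are bounded and predictable in the filtration of the whole sample. The martingales $M_i$ are independent, hence orthogonal. So $\mathbb E\xi_i=0$. Since $[M_1]$ is a function of $O_1$, the martingale isometry and (B.3) give
$$\mathbb E\Big\|\sum_i(\xi_i-\psi(O_i))\Big\|^2\le C\,\mathbb E\int\varepsilon\,d[M_1]=C\,\mathbb E\int([M_1]_1-[M_1]_t)\,d\varepsilon(t)\le C\kappa(P).\tag{B.5}$$
The last step holds because $\varepsilon$ is adapted and $[M_1]_1-[M_1]_t$ has conditional expectation at most $1$ at time $t$.

### B.3 Bound for the variance of $\Delta$

A superscript $(l)$ marks a quantity computed from the sample without $O_l$, with the same $\gamma$. We set $\beta_l^{(l)}=0$. The Efron–Stein inequality [22, Theorem 3.1], summed over coordinates, gives
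$$\mathbb E\|\Delta-\mathbb E\Delta\|^2\le\sum_l\mathbb E\|\Delta-\Delta^{(l)}\|^2\le\mathbb E\sum_l\Big(\sum_i|\beta_i-\beta_i^{(l)}|\Big)^2.\tag{B.6}$$

For a censored $k$, let $S_k$ consist of $k$ and its $K_k$ successors. Let $n_{il}$ be the least size of a set $S_k$ containing both $i$ and $l$, or $N$ if there is none. The sets containing a given $i$ are nested, so $\#\{l:n_{il}\le m\}\le m$ for every $m$. The symmetric matrix $(1/n_{il})$ therefore has row sums, and hence operator norm, at most $1+\log N$.

Let $I$ be the union of the sets $S_k$ with $K_k\le L+1$. We claim that
$$|\beta_i-\beta_i^{(l)}|\le18\,\Gamma L\,\frac{a_i\mathbf 1(i\in I)}{n_{il}}.\tag{B.7}$$

Suppose first that $i\notin I$. If $i$ is a death, neither $A_i$ nor $A_i^{(l)}$ has a pole in $\{-1,\dots,-L\}$. If $i$ is censored, then $K_i\ge L+2$. In both cases $\beta_i=\beta_i^{(l)}=0$.

If $l=i\in I$, the claim follows from $|\beta_i|\le\Gamma a_i$ and $n_{ii}\le L+2$.

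Now let $i\in I$ and $l\ne i$, and write $n=n_{il}$. By (4),
$$D(z):=\frac{A_i^{(l)}(z)}{A_i(z)}=\frac{z+N}{z+N-1}\prod_{k\in\mathcal C_i\cap\mathcal C_l}\frac{(z+K_k)^2}{(z+K_k)^2-1}\cdot\Big(\frac{z+K_l}{z+K_l+1}\Big)^{\mathbf 1(l\in\mathcal C_i)}.$$
The $K_k$ in the product are distinct and lie in $[2,N-1]$. The identity
$$\prod_{m=a}^b\frac{m^2}{m^2-1}=\frac a{a-1}\cdot\frac b{b+1}$$
gives $D(0)\le2$. Hence $|\beta_i|+|\beta_i^{(l)}|\le3\Gamma a_i$, which proves (B.7) when $n<2L+4$.

Let $n\ge2L+4$. Every $K$ occurring in $D$ is at least $n-1$. For $0\le r\le L$, the same identity gives
$$1-\frac1{n-r}\le D(-r)\le1+\frac1{n-r-2},\qquad\text{so}\qquad|D(-r)-1|\le\frac2n .$$
If $i$ is a death, taking residues gives $q_i^{(l)}(r)=D(-r)q_i(r)$ for $1\le r\le L$. If $i$ is censored, then $|S_i|\le L+2<n$. So $l\notin S_i$, $K_i$ is unchanged, and $\beta_i^{(l)}=D(0)\beta_i$. In both cases $|\beta_i-\beta_i^{(l)}|\le2\Gamma a_i/n$. This proves (B.7).

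By (B.6), (B.7) and the bound on the operator norm,
$$\mathbb E\|\Delta-\mathbb E\Delta\|^2\le C\Gamma^2L^2(\log N)^2\,\mathbb E\sum_{i\in I}a_i^2 .$$
For $i\in S_k$ we have $a_i\le a_k\prod_{m=1}^{K_k}(1+1/m)=(K_k+1)a_k$. Also, $\mathbf 1(K_k\le L+1)\le(L+2)/(K_k+1)$. Given $O_1$, the law of $K_1$ is $\mathrm{Bin}(N-1,h(O_1))$. So Cauchy–Schwarz, (B.1), (B.2) and (3) give
$$\mathbb E\sum_{i\in I}a_i^2\le\frac{CL^4}N\,\mathbb E\frac{(1-\delta_1)\omega_1^2}{K_1+1}\le\frac{CL^4}{N^2}\,\mathbb E\frac{1-\delta}{h(O)}\le\frac{CL^4\kappa(P)}{N^2}.$$
Together with (B.4) and (B.5), this proves (9). $\blacksquare$

## Appendix C. Upper bounds in Propositions 3 and 4, and proof of Proposition 5

Let $\gamma$ be given by (6), with $\log N\le\tau^2\le5\log N$ and $N$ large. This range covers (7). As before, $\varphi$ may be vector valued, with $\|\varphi\|\le1$.

**Size of the coefficients.** For complex $z$ put $y=|\operatorname{Im}\sqrt z|$, so that $2y^2=|z|-\operatorname{Re}z$. This quantity does not increase when a positive constant is added to $z$. Since $|\cos\zeta|\le e^{|\operatorname{Im}\zeta|}$, we get $|\Phi_\tau(z)|\le Ce^{\tau y}$. (For $|\tau^2z|\le1$, use the maximum principle.)

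With $\eta=1-\tau^{-2}$ we have $\tau^2/\eta\le\tau^2+2$. Therefore
$$|e^{\eta z}\Phi_\tau(z)|\le Ce^{\eta|z|-2\eta y^2+\tau y}\le Ce^{\eta|z|+\tau^2/8}.$$
Cauchy's estimate on $|z|=r/\eta$ and Stirling's formula give
$$|c_r|\le C\sqrt r\,e^{-r/\tau^2}e^{\tau^2/8},\qquad r\ge1 .$$
Hence
$$\Gamma\le C\tau e^{\tau^2/8}\le N^{2/3},\qquad\sup_{r>L}|c_r|\le e^{-\tau^3/2}.\tag{C.1}$$

**Bound for the bias.** Put $x=Nv$, and suppose first that $x\le L^2$. By (6), the mean of $c_R$ for $R\sim\mathrm{Poi}(x)$ is $e^{-x/\tau^2}\Phi_\tau(x)$. The total variation distance between $\mathrm{Bin}(N,v)$ and $\mathrm{Poi}(x)$ is at most $Nv^2$. So (C.1) gives
$$x|P_\gamma(v)|\le\frac\pi{\tau^2}+L^2\Big(e^{-\tau^3/2}+\frac{2\Gamma L^4}N\Big)=(1+o(1))\frac\pi{\tau^2}.$$
In this range $1-v\to1$ uniformly.

If instead $x>L^2$ and $v<1$, then
$$\frac{x|P_\gamma(v)|}{1-v}\le\Gamma\sum_{r\le L}\frac{x^{r+1}}{r!}(1-v)^{N-L-1}\le e\Gamma x^{L+1}e^{-x/2}\le e\Gamma L^{2L+2}e^{-L^2/2}=o(\tau^{-2}).$$
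Also $P_\gamma(1)=0$. Thus, uniformly on $(0,1]$,
$$|P_\gamma(v)|\le(1+o(1))\frac{\pi}{N\tau^2}\cdot\frac{1-v}v .$$
Proposition 1 now yields
$$\|\mathbb E\hat\theta_\gamma-\theta\|\le(1+o(1))\frac{\pi\kappa}{N\tau^2}.\tag{C.2}$$

**Proposition 3.** Put $\bar\kappa=\max(\kappa,\sqrt N)$. Then
$$\rho_N\sim\frac1{pN}+\Big(\frac{\pi\bar\kappa}{4N\log\bar\kappa}\Big)^2 .$$
For both $\hat\theta^{[\kappa]}$ and $\hat\theta^{[0]}$, (7) gives $e^{\tau^2/4}\le\bar\kappa e^{-\sqrt{\log N}/4}$. By (C.1), the right side of (9) is at most
$$C(\log N)^{18}e^{-\sqrt{\log N}/4}\,\frac{\bar\kappa^2}{N^2}=o(\rho_N).\tag{C.3}$$
So the variance is at most $1/(pN)+o(\rho_N)$.

For $\hat\theta^{[\kappa]}$ we have $\tau^2\sim4\log\bar\kappa$, and (C.2) bounds the risk by $(1+o(1))\rho_N$. For $\hat\theta^{[0]}$ we have $\tau^2\sim2\log N\ge(2-o(1))\log\bar\kappa$, which gives $(4+o(1))\rho_N$.

**Proposition 4.** Apply the last bound to the vector $(\phi^{per}_{Jk})_k$, divided by $\sqrt{C2^J}$. By (1),
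$$\mathbb E\|\hat f-f\|_2^2\le C\big(2^J\rho_N+Q^22^{-2Js}\big).$$
The stated choice of $J$ gives the rate.

**Proposition 5.** If $\kappa=o(\sqrt N\log N)$, then (C.2) is $o(N^{-1/2})$ and (C.3) is $o(1/N)$. This proves (11). Normality follows from Lindeberg's theorem, since $|\psi|\le2/p$.

Conversely, (11) bounds the maximal risk by $(1+o(1))/(pN)$. If $\kappa\ge c\sqrt N\log N$ along a subsequence, this contradicts the lower bound in (10) for the class $\mathcal P(c\sqrt N\log N,p)$. $\blacksquare$

## Appendix D. Lower bounds in Propositions 3 and 4

Fix a small $\epsilon>0$. Constants may now depend on $\epsilon$. In D.1–D.3 we assume $\kappa\ge\sqrt N$, and we treat smaller $\kappa$ at the end of D.3.

### D.1 A signed measure on the extremal points of $x\Phi_1(x)$

Let $\chi_0$ be the characteristic function of a smooth even density supported in $[-\pi,\pi]$, and put $\chi(u)=\chi_0(\epsilon u)$. This is an even entire function of exponential type at most $\pi\epsilon$. On the real line it is real, bounded by $1$ and rapidly decreasing. For $k\ge1$ define
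$$y_k=\pi^2(k^2-\tfrac14),\qquad\nu_k=(-1)^{k-1}\frac{k^2\chi(k)}{k^2-1/4},\qquad\|\nu\|=\sum_k|\nu_k| .$$

Suppose $\Psi$ is entire of exponential type at most $\pi$ and rapidly decreasing on the real line. By the Paley–Wiener theorem, its Fourier transform vanishes outside $(-\pi,\pi)$. Poisson summation then gives $\sum_{k\in\mathbb Z}(-1)^k\Psi(k)=0$. Apply this to the even functions
$$\chi(u),\qquad u^2\chi(u),\qquad\frac{u^2\chi(u)}{u^2-1/4}\Big\{J_0\big(\pi t\sqrt{u^2-1/4}\big)-1\Big\},$$
where $J_0$ is the Bessel function and $0\le t\le1-\epsilon$. We obtain $\sum_{k\ge1}(-1)^{k-1}\chi(k)=\frac12$, and
$$\sum_k\nu_ky_k=0,\qquad\sum_k\nu_k\{J_0(t\sqrt{y_k})-1\}=0\quad(0\le t\le1-\epsilon).\tag{D.1}$$
By dominated convergence,
$$\alpha:=\sum_k\nu_k=\frac12+\sum_k\frac{(-1)^{k-1}\chi(k)}{4k^2-1}\ \longrightarrow\ \frac\pi4\qquad\text{as }\epsilon\to0.\tag{D.2}$$
Finally,
$$\sum_k\frac{|\nu_k|}{y_k}\le\frac1{\pi^2}\sum_k\Big(\frac1{2k-1}+\frac1{2k+1}\Big)^2=\frac14.\tag{D.3}$$

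### D.2 Signs that Poisson counts cannot detect

Put $t_\kappa=(1+5\epsilon)\log\kappa$ and $\tau^2=4t_\kappa/(1-\epsilon)^2$. Let the random pair $(x,\sigma)$ equal $(y_k/\tau^2,\operatorname{sign}\nu_k)$ with probability $|\nu_k|/\|\nu\|$. Define $e_r=\mathbb E[\sigma e^{-x}x^r/r!]$.

The Laguerre polynomials $\mathcal L_r$ are orthonormal for $e^{-t}dt$ on $(0,\infty)$, with $\mathcal L_0=1$. They satisfy [23, (5.1.16)]
$$J_0(2\sqrt{tx})=\sum_{r\ge0}e^{-x}\frac{x^r}{r!}\,\mathcal L_r(t).$$
So the $e_r$, $r\ge1$, are Laguerre coefficients of the function $t\mapsto\mathbb E[\sigma\{J_0(2\sqrt{tx})-1\}]$. This function is bounded by $2$, and by (D.1) it vanishes on $[0,t_\kappa]$. Bessel's inequality gives
$$\sum_{r\ge1}e_r^2\le4\kappa^{-1-5\epsilon}.$$
Let $r_0=\lceil\kappa^\epsilon\rceil$. Each moment of $x$ is bounded uniformly in $\kappa$, so Markov's inequality gives $\sum_{r>r_0}|e_r|=O(\kappa^{-2})$.

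Now modify the law of $(x,\sigma)$. With probability $r_0^{-2}$, draw $x$ uniformly from $\{1,\dots,r_0\}$ instead, with an independent fair sign $\sigma$. Given $(x,\sigma)$, let $Z\sim\mathrm{Poi}(x)$, and let $\mathsf q$ be the law of $\sigma Z$. For $r\ge1$,
$$|\mathsf q(r)-\mathsf q(-r)|\le|e_r| .$$
Since $e^{-r}r^r/r!\ge1/(e\sqrt r)$, we also have $\mathsf q(r)+\mathsf q(-r)\ge r_0^{-4}/e$ for $1\le r\le r_0$. Hence
$$\sum_{r\in\mathbb Z}\big(\sqrt{\mathsf q(r)}-\sqrt{\mathsf q(-r)}\big)^2\le2e\,r_0^4\sum_{r\ge1}e_r^2+2\sum_{r>r_0}|e_r|=o(1/\kappa).$$

Set
$$c_*=y_1\frac{1-p}p,\qquad c=\frac{c_*}{\tau^2},\qquad d=\Big\lfloor\frac{4(1-\epsilon)\|\nu\|\kappa}{c_*}\Big\rfloor .$$
Take independent copies $(x_w,\sigma_w,Z_w)$, $1\le w\le d$, from the modified law. Squared Hellinger distance is subadditive over products, and $d=O(\kappa)$. Therefore
$$\text{the laws of }(\sigma_wZ_w)_{w\le d}\text{ and }(-\sigma_wZ_w)_{w\le d}\text{ are }o(1)\text{ apart in total variation.}\tag{D.4}$$

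For large $N$ we always have $c/x_w\le(1-p)/p$. By (D.3), $\mathbb E[c/x]\le c_*/(4\|\nu\|)+o(1)$. Also $\mathbb E(c+x)=O(1/\log\kappa)$ and $\mathbb E(c+x)^2=O(1)$. By (D.1), $\mathbb E[\sigma x]=0$, and so
$$H:=d\,\mathbb E[\sigma(c+x)]\sim\frac{dc\alpha}{\|\nu\|}\sim\frac{(1-\epsilon)^3}{1+5\epsilon}\cdot\frac{\alpha\kappa}{\log\kappa}.\tag{D.5}$$
Note that $H=o(N)$. By Chebyshev's inequality, the following event $\mathcal E$ has probability tending to one:
$$\sum_w\frac c{x_w}\le\kappa-\frac{1-p}p,\qquad\sum_w(c+x_w)\le CH,\qquad\Big|\sum_w\sigma_w(c+x_w)-H\Big|\le\kappa^{2/3}.$$

### D.3 Proof of the lower bound in Proposition 3

Choose $t_*>0$ and densities $b_+,b_-$ carried by disjoint subsets of $[t_*,1]$, with $\pm\int\varphi b_\pm\ge1-\epsilon$. Put $N'=(1+\epsilon)N$.

Let $\zeta$ be a fair sign. Let $u$ have density proportional to $\cos^2(\pi\epsilon\sqrt Nu/2)$ on $|u|\le1/(\epsilon\sqrt N)$. This density has Fisher information $\pi^2\epsilon^2N$. Take $\zeta$, $u$ and the pairs $(x_w,\sigma_w)$ independent.

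These parameters define a model with a baseline covariate $W\in\{0,\dots,d\}$. Put $\mathcal M=N'+\sum_w(c+x_w)$.

- Type $0$ has probability $N'/\mathcal M$, lifetime density $\frac{1+u}2b_++\frac{1-u}2b_-$, and censoring probability $1-p$.
- Type $w\ge1$ has probability $(c+x_w)/\mathcal M$, lifetime density $b_{\zeta\sigma_w}$, and censoring probability $c/(c+x_w)$.

In each type, $T$ is uniform on $[0,t_*]$ with the stated probability, and uniform on $[1,2]$ otherwise. On $\mathcal E$ the model belongs to $\mathcal P(\kappa,p)$.

The target $\theta$ is a known affine function, with slope at least $1-\epsilon$, of
$$\vartheta=\frac{N'u+\zeta\sum_w\sigma_w(c+x_w)}{\mathcal M}.$$
Put $\vartheta_0=u+\zeta H/N'$ and $S=1/(\epsilon\sqrt N)+H/N'$. On $\mathcal E$ we have $|\vartheta-\vartheta_0|=o(S)$ uniformly.

**The Poisson experiment.** Draw $\mathrm{Poi}(\mathcal M)$ observations from the model. The pair formed by $u$ and the data of type $0$ is independent of the pair formed by $\zeta$ and the other data. So the posterior variances of the two terms of $\vartheta_0$ add.

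Type $0$ carries Fisher information $pN'/(1-u^2)$ about $u$. By the van Trees inequality [24], the Bayes risk for $u$ is at least the reciprocal of the mean Fisher information plus the information of the prior.

The other types depend on $\zeta$ only through the signed death counts $\zeta\sigma_wZ_w$. Indeed, their censored counts are independent $\mathrm{Poi}(c)$ variables. By (D.4), the mean posterior variance of $\zeta$ tends to $1$.

The Bayes risk for $\vartheta_0$ is therefore at least $(1-o(1))\mathcal R_0$, where
$$\mathcal R_0=\frac1{pN'+\pi^2\epsilon^2N}+\Big(\frac H{N'}\Big)^2\ \ge\ \frac{S^2}C .$$

**Back to a fixed sample size.** Let an estimator of $\theta$ have maximal risk $\mathcal R$ on $\mathcal P(\kappa,p)$. Apply it to the first $N$ observations, convert it to an estimate of $\vartheta$, and clip the result to $[-2S,2S]$. If there are fewer than $N$ observations, output $0$.

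On $\mathcal E$, clipping does not increase the error for $\vartheta$. The probability that $\mathcal E$ fails or that the sample is too short tends to zero, and the error for $\vartheta_0$ never exceeds $3S$. Hence
$$(1-o(1))\sqrt{\mathcal R_0}\le\frac{\sqrt{\mathcal R}}{1-\epsilon}+o(S).$$
Let $N\to\infty$ and then $\epsilon\to0$. By (D.2) and (D.5), $\liminf\mathcal R/\rho_N\ge1$.

If $(1-p)/p\le\kappa<\sqrt N$, then $\rho_N\sim1/(pN)$. The same argument, with type $0$ alone and $H=0$, gives the bound. A general sequence $\kappa$ splits into these two cases. $\blacksquare$

### D.4 Proof of the lower bound in Proposition 4

The class contains the uncensored models, whose minimax risk over $W^s(Q)$ has the classical order $N^{-2s/(2s+1)}$ (see [20, Chapter 10]). It remains to prove a bound of order $(H/N)^{4s/(2s+1)}$ when $\kappa\ge\sqrt N$.

Use the construction of D.3 with $t_*=1/2$, but let type $0$ be uncensored with uniform lifetimes. Put $\ell=C_1(H/N)^{2/(2s+1)}$, which tends to $0$. Fix a smooth density $b$ with compact support in $(0,1)$. Let $b_\pm$ be translates of $\ell^{-1}b(\cdot/\ell)$, carried by disjoint intervals $I_\pm\subset[1/2,1]$ of length $\ell$. On $\mathcal E$,
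$$\|f^{(s)}\|_2\le C\,\frac HN\,\ell^{-s-1/2}\le Q,$$
provided the constant $C_1$ is large enough.

Let $\varphi=\mathbf 1_{I_+}-\mathbf 1_{I_-}$. On $\mathcal E$ we have $\int\varphi f=(1+o(1))\zeta H/N'$. By (D.4) and the clipping argument of D.3, every estimator of this integral has maximal risk at least $(1-o(1))(H/N')^2$. By Cauchy–Schwarz,
$$\Big(\int\varphi\,(\hat f-f)\Big)^2\le2\ell\,\|\hat f-f\|_2^2 .$$
So the maximal risk of any $\hat f$ is at least of order $(H/N)^2/\ell\asymp(H/N)^{4s/(2s+1)}$. $\blacksquare$
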